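\documentclass[a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,xspace}

\newcommand{\ExpTime}{\textsc{ExpTime}\xspace}
\newcommand{\hearts}{\heartsuit}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\FL}{\mathsf{FL}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\lex}{\le_{\mathrm{lex}}}
\newcommand{\step}{\rightsquigarrow}

\spnewtheorem{defn}{Definition}{\bfseries}{\upshape}
\spnewtheorem{algo}{Algorithm}{\bfseries}{\upshape}

\begin{document}

\title{Satisfiability Checking\\ for Coalgebraic $\mu$-Calculi by Filtration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  The coalgebraic $\mu$-calculus adds fixpoints to modal logics whose
  modalities are monotone predicate liftings. Hausmann and Schr\"oder
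  have shown that its satisfiability problem is in \ExpTime whenever
  one-step satisfiability can be decided in time exponential in the
  size of the modal constraints and polynomial in the number of
  available successors. We give a short, self-contained proof of this
  theorem, with the same bounds on running time and model size. It
  needs no automata, games or tableaux. We shrink a model by a
  filtration that remembers how finitely many ordinal ranks are
  ordered and keeps the lexicographically least representative of each
  class. This bounds the ranks, and plain type elimination then
  decides satisfiability.
\end{abstract}

\section{Introduction}

The modal $\mu$-calculus~\cite{Kozen83} describes the long-term
behaviour of transition systems by least and greatest fixpoints. It
has variants whose modalities count successors, compare probabilities,
or impose arithmetic constraints on weights. The \emph{coalgebraic
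  $\mu$-calculus}~\cite{CKP11} treats these variants uniformly, taking
a set functor as the type of systems and monotone predicate liftings
as modalities.

Hausmann and Schr\"oder~\cite{HS19} reduce satisfiability in this
setting to \emph{one-step satisfiability}, a problem that concerns
only the successors of a single state. For a formula of size~$n$ and
alternation depth $k\ge1$, they obtain models of size
$\bigO(((nk)!)^2)$ and running time
$\bigO(((nk)!)^{4nk}\cdot t(n,2^n))$, where $t(n,2^n)$ is the cost of
a one-step instance. This gives their main result: if that cost is
singly exponential, then satisfiability is in \ExpTime. The result
applies in particular to the graded and probabilistic $\mu$-calculi
and to their extensions by monotone linear and polynomial
inequalities, respectively.

Their proof tracks formulas with a parity automaton, converts it to a
B\"uchi automaton, determinizes that~\cite{Safra88,Piterman07}, and
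evaluates a fixpoint of nesting depth $2nk$ over the result. Tableaux
with two kinds of timeouts connect this fixpoint to models. The
journal version~\cite{HS24} replaces timeouts by games and admits
unguarded formulas, but still relies on determinization. So do earlier
coalgebraic results~\cite{CKP11,FLV10}, and the standard treatments of
the relational case use either determinization or its
history-deterministic variant~\cite{HP22}. Kupferman and
Vardi~\cite{KV05} remove determinization from the algorithm by working
with bounded ranks, but use it to prove the bound. Kozen's finite
model theorem~\cite{Kozen88} needs no automata, but rests on
well-quasi-orders and gives no exponential bound.

We prove the theorem of Hausmann and Schr\"oder, including both
bounds and without assuming guardedness, from the basic properties of
ordinals and of monotone maps. Truth of a formula is certified by
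ordinal ranks that obey local inequalities. If the ranks are
exponentially bounded, then one can write down all possible rank
assignments for a single state and repeatedly discard those that lack
suitable successors. The whole difficulty thus lies in bounding the
ranks. To this end we pair each state with a list of its ranks, oldest
first, identify pairs whose lists have the same order pattern, and keep
the lexicographically least pair in each class. One short lemma on
lists of ordinals (Lemma~\ref{lem:stable}) shows that the result is
again a model.

Most ingredients have a history. Our certificates are the well-founded
pre-models of Streett and Emerson~\cite{SE89}, and ranks are a form of
their signatures, or of progress measures~\cite{Jurdzinski00}. Type
elimination is due to Pratt~\cite{Pratt79} and has been combined with
one-step satisfiability in~\cite{KPS15}. The passage from small models
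to bounded ranks follows~\cite{KV05}, and redirecting transitions to
states with minimal ordinal annotations is Kozen's
idea~\cite{Kozen88}. Our rule for updating lists is essentially the
pruning step in the determinization construction of L\"oding and
Pirogov~\cite{LP19}, whose ordering by age goes back
to~\cite{Piterman07,Schewe09}. What appears to be new is to apply this
rule to the ordinals of a given model and to minimize
lexicographically. This one step does the work of both the
determinization theorem and the solution of the resulting game.

Section~\ref{sec:prelims} fixes the logic, and
Section~\ref{sec:witness} proves the standard facts on certificates.
The algorithm and its running time are the subject of
Section~\ref{sec:alg}; its correctness, including the filtration, is
shown in Section~\ref{sec:correct}. The appendix, which is not needed
for any of this, relates our certificates to the fixpoint criterion
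of~\cite{HS19}.

\section{The Coalgebraic $\mu$-Calculus}\label{sec:prelims}

Fix a functor $T\colon\mathbf{Set}\to\mathbf{Set}$ and a set $\Lambda$
of modal operators. As in~\cite{HS19}, we write operators as unary;
see Remark~\ref{rem:arity} for other arities. Each $\hearts\in\Lambda$
is interpreted by a \emph{monotone predicate lifting}, that is, by
monotone maps $\sem\hearts_C\colon\Pow(C)\to\Pow(TC)$ such that
$\sem\hearts_C(f^{-1}[B])=(Tf)^{-1}[\sem\hearts_D(B)]$ for all
$f\colon C\to D$ and $B\subseteq D$. We use only the following
immediate consequence:
\begin{equation}\label{eq:push}
  z\in\sem\hearts_C(A)\ \text{ and }\ f[A]\subseteq B
  \quad\text{imply}\quad Tf(z)\in\sem\hearts_D(B).
\end{equation}

\begin{defn}[Syntax and semantics~\cite{CKP11}]
  Formulas are generated by
  \[
    \phi,\psi::=\bot\mid\top\mid\phi\wedge\psi\mid\phi\vee\psi\mid
    \hearts\psi\mid X\mid\mu X.\,\psi\mid\nu X.\,\psi .
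  \]
  A \emph{coalgebra} is a set $C$ of states with a map
  $\xi\colon C\to TC$. Under a valuation~$i$ of its free variables, a
  formula $\phi$ denotes a set $\sem\phi_i\subseteq C$. The clauses
  for variables and Boolean operators are the usual ones,
  $\sem{\hearts\psi}_i=\xi^{-1}[\sem\hearts_C(\sem\psi_i)]$, and
  $\mu X.\,\psi$ and $\nu X.\,\psi$ denote the least and the greatest
  fixpoint of $A\mapsto\sem\psi_{i[X\mapsto A]}$. For closed~$\phi$ we
  write $x\models\phi$ if $x\in\sem\phi$, and call $\phi$
  \emph{satisfiable} if this holds for some state of some coalgebra.
\end{defn}

Fix a closed formula $\chi$ of size $n$, where a modal operator
contributes the length of its representation. We may assume that each
variable is bound only once, that each bound variable is used, and
that $\chi$ contains a fixpoint (otherwise conjoin $\nu X.\,X$).
Subformulas are always understood as occurrences. In the syntax tree
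of~$\chi$, we \emph{identify every variable with the fixpoint
  subformula that binds it}. This yields a graph with a set $\F$ of
fewer than $n$ \emph{nodes}, whose edges lead from each node to its
\emph{arguments}.

A fixpoint subformula $\phi'$ \emph{depends} on $\eta X.\,\psi$, where
$\eta\in\{\mu,\nu\}$, if $X$ is free in~$\phi'$; we close this
relation under transitivity. Let $d(\phi)$ be the greatest length of a
sequence of fixpoint subformulas that starts with $\phi$, alternates
between $\mu$ and~$\nu$, and in which each member depends on the
previous one. The \emph{alternation depth} $k\ge1$ of $\chi$ is the
greatest value of $d$. The \emph{priority}
$\Omega(\phi)\in\{d(\phi)-1,d(\phi)\}$ is chosen odd for least and
even for greatest fixpoints; all other nodes have priority~$0$. If
$\phi'$ depends on $\phi$, then $d(\phi')\le d(\phi)$, strictly so if
their kinds differ, and hence $\Omega(\phi')\le\Omega(\phi)$. It
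follows that
\begin{quote}
  $(*)$\enspace every closed path that visits a fixpoint node $\phi$
  and stays inside the subformula $\phi$ has greatest priority
  $\Omega(\phi)$.
\end{quote}
Indeed, the path can leave an inner fixpoint subformula $\phi'$ only
by moving to a binder further out on which $\phi'$ depends, and
repeating this leads to $\phi$.

We let $P$ be the set of odd numbers in $\{1,\dots,k\}$ and put
\[
  m=|\F|\cdot|P|<nk,\qquad N=((nk)!)^2 .
\]

\section{Witnesses and Ranks}\label{sec:witness}

A witness records why formulas hold at states. The two lemmas of this
section are standard in substance~\cite{SE89,EJ91}; we prove them to
keep the argument self-contained.

\begin{defn}[Witness]\label{def:witness}
  A \emph{witness} on a coalgebra $(C,\xi)$ is a directed graph whose
  vertices are pairs $(x,\psi)\in C\times\F$ with $\psi\neq\bot$, such
  that the successors of each vertex $(x,\psi)$ are as follows.
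  \begin{enumerate}
  \item If $\psi$ is $\top$, a conjunction or a fixpoint, they are the
    pairs $(x,\psi')$ for all arguments $\psi'$ of $\psi$.
  \item If $\psi$ is a disjunction, there is just one, of the form
    $(x,\psi')$ for an argument $\psi'$ of $\psi$.
  \item If $\psi=\hearts\psi'$, they form a set $A\times\{\psi'\}$
    with $\xi(x)\in\sem\hearts_C(A)$.
  \end{enumerate}
  The vertex $(x,\psi)$ has priority $\Omega(\psi)$. A graph with
  priorities is \emph{good} if on each infinite path, the greatest
  priority that occurs infinitely often is even.
\end{defn}

\begin{lemma}[Truth]\label{lem:truth}
  We have $x\models\chi$ if and only if some good witness contains
  $(x,\chi)$.
\end{lemma}

\begin{proof}
  Let $\phi$ be a subformula and $i$ a valuation. A
  \emph{$(\phi,i)$-witness} is a good graph consisting of vertices
  with nodes inside $\phi$, subject to Definition~\ref{def:witness},
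  and of \emph{sinks} $(x,X)$ without successors, where $X$ is free in
  $\phi$ and $x\in i(X)$. We show by induction on the syntax tree:
  \begin{enumerate}
  \item[(a)] if a $(\phi,i)$-witness contains $(x,\phi)$, then
    $x\in\sem\phi_i$;
  \item[(b)] some $(\phi,i)$-witness contains all of
    $\sem\phi_i\times\{\phi\}$.
  \end{enumerate}
  Variables and constants are trivial. For $\wedge$, $\vee$ and
  $\hearts$, claim (a) follows by monotonicity from the inductive
  hypothesis for the parts reachable from the successors of
  $(x,\phi)$. For (b), take the union of the witnesses for the
  arguments, which share only sinks, and add the vertices in
  $\sem\phi_i\times\{\phi\}$ with suitable edges. So let
  $\phi=\eta X.\,\psi$ and $g(A)=\sem\psi_{i[X\mapsto A]}$. Recall
  that $(x,X)$ and $(x,\phi)$ are the same pair.

  (a) Let $A$ be the set of all $x$ such that $(x,\phi)$ is a vertex,
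  and remove the edges leaving these vertices. For $x\in A$, let
  $B_x\subseteq A$ consist of those $y$ for which $(y,\phi)$ is now
  reachable from $(x,\psi)$. The part reachable from $(x,\psi)$ is a
  $(\psi,i[X\mapsto B_x])$-witness, so $x\in g(B_x)$. Thus
  $A\subseteq g(A)$, which settles the case $\eta=\nu$. If $\eta=\mu$,
  then the relation $y\in B_x$ is well-founded by $(*)$ and goodness,
  and induction along it gives $x\in g(\mu g)=\mu g$ for all $x\in A$.

  (b) If $\eta=\nu$, take the $(\psi,i[X\mapsto\nu g])$-witness
  provided by (b), and add an edge $(x,\phi)\to(x,\psi)$ for each
  $x\in\nu g$. An infinite path either ends up in the old witness or
  visits $\phi$ infinitely often, so the result is good by $(*)$.

  If $\eta=\mu$, put $A_\alpha=\bigcup_{\beta<\alpha}g(A_\beta)$, so
  that $\mu g=A_\lambda$ for some ordinal $\lambda$. For
  $\alpha<\lambda$, let $G_\alpha$ be the
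  $(\psi,i[X\mapsto A_\alpha])$-witness provided by (b). The
  \emph{index} of a vertex of one of these graphs is the least
  $\alpha$ such that $G_\alpha$ contains it. Give each vertex the
  successors it has in that $G_\alpha$, and add an edge
  $(x,\phi)\to(x,\psi)$ for each $x\in\mu g$. Old edges do not
  increase the index. If $(x,\phi)$ has index $\alpha$, then
  $x\in g(A_\beta)$ for some $\beta<\alpha$, so the new edge decreases
  it. Hence every infinite path ends up in a single $G_\alpha$, and
  the result is good. \qed
\end{proof}

\begin{defn}[Ranking]
  For vectors $r,r'$ of ordinals indexed by $P$ and a priority $q$,
  write $r\trianglerighteq_q r'$ if $r_p\ge r'_p$ for all $p\in P$
  with $p\ge q$, with strict inequality if $p=q$. A \emph{ranking} of
  a graph with priorities in $\{0,\dots,k\}$ assigns to each vertex
  $w$ a vector $\rho(w)$ of ordinals $\rho_p(w)$, its \emph{ranks},
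  such that $\rho(w)\trianglerighteq_q\rho(w')$ for every edge
  $w\to w'$ whose source has priority $q$.
\end{defn}

\begin{lemma}[Ranks]\label{lem:ranks}
  Such a graph is good if and only if it has a ranking. If it is good
  and finite, the ranks can be chosen smaller than the number of
  vertices.
\end{lemma}

\begin{proof}
  On a path whose greatest recurring priority $p$ is odd, $\rho_p$
  would eventually never increase but decrease infinitely often.
  Conversely, let the graph be good. For $p\in P$, put $w\succ_p w'$
  if there is a nonempty path from $w$ to $w'$ whose greatest
  priority, not counting the last vertex, is $p$. This relation is
  well-founded, so we can define
  $\rho_p(w)=\sup\{\rho_p(w')+1\mid w\succ_p w'\}$. Let $w\to w'$ be
  an edge whose source has priority $q\le p$. Then $w'\succ_p w''$
  implies $w\succ_p w''$, so $\rho_p(w)\ge\rho_p(w')$; and if $q=p$,
  then $w\succ_p w'$. In a finite graph, $\rho_p(w)$ counts the steps
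  of a $\succ_p$-chain, which cannot repeat a vertex. \qed
\end{proof}

\section{Type Elimination for the Coalgebraic $\mu$-Calculus}\label{sec:alg}

The algorithm searches for a witness with ranks below $N$. It accesses
the functor and the modalities only through the following problem.

\begin{defn}[One-step satisfiability~\cite{HS19}]
  An instance consists of a set $v$ of expressions $\hearts a$, with
  pairwise distinct variables $a$ from a finite set $V$, and a set
  $U\subseteq\Pow(V)$. It is \emph{satisfiable} if there is $z\in TU$
  such that
  \[
    z\in\sem\hearts_U(\{u\in U\mid a\in u\})
    \qquad\text{for all }\hearts a\in v .
  \]
  We write $|v|$ for the total size of the operators in $v$, and let
  $t(n,2^n)\ge1$ bound the time needed to decide instances with
  $|v|\le n$ and $|U|\le2^{|v|}$.
\end{defn}

\begin{defn}[Types and support]\label{def:type}
  For partial maps $\sigma,\tau$ from $\F$ to $\{0,\dots,N-1\}^P$,
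  write $(\sigma,\psi)\step(\tau,\psi')$ if $\sigma(\psi)$ and
  $\tau(\psi')$ are defined and
  $\sigma(\psi)\trianglerighteq_{\Omega(\psi)}\tau(\psi')$. We call
  $\sigma$ a \emph{type} if its domain contains no node $\bot$ and,
  for each $\psi\in\dom\sigma$, we have
  $(\sigma,\psi)\step(\sigma,\psi')$
  \begin{itemize}
  \item for all arguments $\psi'$ of $\psi$ if $\psi$ is a conjunction
    or a fixpoint, and
  \item for some argument $\psi'$ of $\psi$ if $\psi$ is a
    disjunction.
  \end{itemize}
  A set $S$ of types \emph{supports} $\sigma$ if there is $z\in TS$
  such that
  \[
    z\in\sem\hearts_S(\{\tau\in S\mid(\sigma,\hearts\psi)\step(\tau,\psi)\})
    \qquad\text{for all }\hearts\psi\in\dom\sigma .
  \]
\end{defn}

\begin{algo}[Type elimination]\label{alg:elim}
  Let $S$ be the set of all types. As long as $S$ contains a type that
  it does not support, remove such a type. Then answer `satisfiable'
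  if $\chi\in\dom\sigma$ for some remaining type $\sigma$, and
  `unsatisfiable' otherwise.
\end{algo}

\begin{lemma}\label{lem:time}
  Algorithm~\ref{alg:elim} can be run in time
  $\bigO(((nk)!)^{4nk}\cdot t(n,2^n))$.
\end{lemma}

\begin{proof}
  To test whether $S$ supports $\sigma$, take a variable
  $a_{\hearts\psi}$ for each modal node $\hearts\psi\in\dom\sigma$,
  let $v$ consist of the expressions $\hearts a_{\hearts\psi}$, and
  put
  \[
    u_\sigma(\tau)=\{a_{\hearts\psi}\mid(\sigma,\hearts\psi)\step(\tau,\psi)\},
    \qquad U=u_\sigma[S].
  \]
  Then $|v|\le n$ and $|U|\le2^{|v|}$. By~\eqref{eq:push}, applied to
  the surjection $u_\sigma\colon S\to U$ and to a right inverse of it,
  $S$ supports $\sigma$ if and only if $(v,U)$ is satisfiable.

  The number of types is at most $K=(N+1)^m\le3N^{nk-1}$. For each
  $\sigma$ and~$u$, maintain the number of $\tau\in S$ with
  $u_\sigma(\tau)=u$. Initialization takes $K^2$ counter updates, and
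  each of the at most $K+1$ rounds takes $K$ tests and $K$ updates.
  The total time is thus
  $\bigO(K^2\cdot(2^nn^{\bigO(1)}+t(n,2^n)))$, which is in
  $\bigO(N^{2nk}\cdot t(n,2^n))$. \qed
\end{proof}

\noindent Since $((nk)!)^{4nk}\le2^{\bigO(n^4\log n)}$,
Lemma~\ref{lem:time} and the correctness of the algorithm
(Theorem~\ref{thm:correct} below) give the main result of~\cite{HS19}.

\begin{theorem}[Complexity]\label{thm:main}
  Let $\Lambda$ be interpreted by monotone predicate liftings for a
  set functor. Suppose that for some polynomials $p$ and $p'$,
  one-step instances with $|U|\le2^{|v|}$ can be decided in time
  $2^{p(|v|)}\cdot p'(|U|)$. Then satisfiability in the coalgebraic
  $\mu$-calculus over $\Lambda$ is in \ExpTime.
\end{theorem}

\begin{remark}\label{rem:arity}
  For an operator of arity $r\ge0$, whose size we take to be at least
  $r$, the successors of $(x,\hearts(\psi_1,\dots,\psi_r))$ in a
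  witness form a set $\bigcup_jA_j\times\{\psi_j\}$ with
  $\xi(x)\in\sem\hearts_C(A_1,\dots,A_r)$. Support uses one set of
  types, and the one-step instance one variable, per argument place.
  Property~\eqref{eq:push} holds for all places simultaneously, and
  the proofs are otherwise unchanged. The applications to arithmetic
  $\mu$-calculi in~\cite{HS19}, which consist in checking the
  hypothesis of Theorem~\ref{thm:main}, therefore carry over.
\end{remark}

\section{Soundness and Completeness}\label{sec:correct}

Correctness of the algorithm comes down to the existence of small
witnesses, which we establish afterwards in
Lemma~\ref{lem:filtration}.

\begin{theorem}[Soundness and completeness]\label{thm:correct}
  The formula $\chi$ is satisfiable if and only if some type $\sigma$
  with $\chi\in\dom\sigma$ survives the elimination.
\end{theorem}

\begin{proof}
  Let $S$ be the set of surviving types. For $\sigma\in S$, let
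  $\xi(\sigma)\in TS$ be an element showing that $S$ supports
  $\sigma$. The pairs $(\sigma,\psi)$ with $\sigma\in S$ and
  $\psi\in\dom\sigma$ form a witness on $(S,\xi)$, with edges given by
  the instances of $\step$ in Definition~\ref{def:type} (one for each
  disjunction). It has the ranking $(\sigma,\psi)\mapsto\sigma(\psi)$.
  By Lemmas~\ref{lem:ranks} and~\ref{lem:truth}, we have
  $\sigma\models\chi$ whenever $\chi\in\dom\sigma$.

  Conversely, let $\chi$ be satisfiable. By
  Lemma~\ref{lem:filtration}, some coalgebra $(D,\zeta)$ carries a
  good witness that contains a vertex with node $\chi$ and has at most
  $3(m!)^2\cdot m\le((m+1)!)^2\le N$ vertices. By
  Lemma~\ref{lem:ranks}, it has a ranking $\rho$ with ranks below $N$.
  For each $d\in D$, the partial map $\sigma_d=\rho(d,-)$ is a type.
  Applying~\eqref{eq:push} to $\zeta(d)$ and the map
  $d'\mapsto\sigma_{d'}$, we see that every set of types containing
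  all the $\sigma_{d'}$ supports $\sigma_d$. Hence no $\sigma_d$ is
  ever removed. \qed
\end{proof}

To make a witness small, we want to replace each state by a fixed
representative with similar ranks. Such a replacement may lower some
ranks while raising others, so we have to decide which ranks take
precedence. We give precedence to the older ones, in the following
sense.

\begin{defn}[Lists and updates]
  A \emph{list} is a sequence of at most $m$ distinct ordinals. Lists
  $a,b$ are \emph{ordered alike} if they have the same length and
  $a_i<a_{i'}\iff b_i<b_{i'}$ for all positions $i,i'$. For a set $R$
  of at most $m$ ordinals, the \emph{update} $a\cdot R$ is the
  enumeration of $R$ obtained from $a$ as follows.
  \begin{enumerate}
  \item Round each entry down to the greatest element of $R$ that does
    not exceed it; delete the entry if there is no such element.
  \item Delete each entry that now repeats an earlier one.
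  \item Append the missing elements of $R$ in increasing order.
  \end{enumerate}
\end{defn}

\noindent For example, $(7,2,9,6)\cdot\{3,5,8\}=(5,8,3)$. If $a$
already enumerates $R$, then $a\cdot R=a$. The next lemma says that a
marked entry cannot descend infinitely often, even if the list is
exchanged for a lexicographically smaller one after every update.

\begin{lemma}[Stabilization]\label{lem:stable}
  Let $a^0,b^0,a^1,b^1,\dots$ be lists, with marked entries $\alpha_j$
  in $a^j$ and $\beta_j$ in $b^j$, such that for all $j$,
  \begin{enumerate}
  \item[(i)] $b^j$ is an update of $a^j$, and $\beta_j\le\alpha_j$;
  \item[(ii)] $a^{j+1}$ and $b^j$ are ordered alike and marked at the
    same position, and $a^{j+1}\lex b^j$.
  \end{enumerate}
  Then $\beta_j=\alpha_j$ for all but finitely many $j$.
\end{lemma}

\begin{proof}
  Say that step $j$ \emph{preserves} $q$ if $a^j$ has at least $q$
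  entries and none of the first $q$ is deleted in the update to $b^j$.
  In that case $b^j_i\le a^j_i$ for all $i\le q$. Let $\ell\ge0$ be
  the greatest number that is preserved by almost all steps. The
  prefixes of length $\ell$ of $a^j,b^j,a^{j+1},\dots$ are then
  lexicographically non-increasing for large $j$, hence eventually
  constant. Discarding finitely many steps, we may assume that all
  lists begin with the same entries $c_1,\dots,c_\ell$. Put
  $c_0=\infty$. By~(ii),
  \begin{quote}
    $(\dagger)$\enspace entries at the same position of $b^j$ and
    $a^{j+1}$ compare in the same way with each $c_i$, and with the
    marked entries of their lists.
  \end{quote}

  Let $\gamma_j$ be the least of $c_0,\dots,c_\ell$ that is strictly
  greater than $\alpha_j$. From $\beta_j\le\alpha_j<\gamma_j$ and
  $(\dagger)$ we get $\alpha_{j+1}<\gamma_j$, so
  $\gamma_{j+1}\le\gamma_j$. We may therefore assume that all
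  $\gamma_j$ have the same value $\gamma$.

  Let $q_j$ be the first position at which $a^j$ has an entry in the
  interval $[\alpha_j,\gamma)$. Since $\beta_j\le\alpha_j$ occurs in
  $b^j$, this entry is rounded to a value in $[\beta_j,\gamma)$. The
  position of that value in $b^j$ is at most $q_j$, and is smaller
  unless step $j$ preserves~$q_j$. By $(\dagger)$, the entry of
  $a^{j+1}$ at this position lies in $[\alpha_{j+1},\gamma)$. Thus
  $q_{j+1}\le q_j$, with equality only if step $j$ preserves $q_j$.

  So $q_j$ is eventually a constant $q$ that is preserved by almost
  all steps, whence $q\le\ell$. For large $j$ we then have
  $\alpha_j\le c_q<\gamma$, which forces $\alpha_j=c_q$ by the choice
  of $\gamma$. Likewise $\alpha_{j+1}=c_q$, and hence $\beta_j=c_q$
  by~$(\dagger)$. \qed
\end{proof}

\begin{lemma}[Filtration]\label{lem:filtration}
  If $\chi$ is satisfiable, then some coalgebra with at most $3(m!)^2$
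  states carries a good witness that contains a vertex with node
  $\chi$.
\end{lemma}

\begin{proof}
  By Lemmas~\ref{lem:truth} and~\ref{lem:ranks}, some coalgebra
  $(C,\xi)$ carries a witness $G$ that contains a vertex $(x_*,\chi)$
  and has a ranking $\rho$. For $x\in C$, let $R(x)$ be the set of
  ranks $\rho_p(x,\psi)$, for $(x,\psi)$ in $G$ and $p\in P$; it has
  at most $m$ elements.

  \emph{States.} Consider pairs $(x,a)$ where $x\in C$ and $a$ is a
  list enumerating $R(x)$. The \emph{pattern} of $(x,a)$ consists of
  \begin{itemize}
  \item the length $r$ of $a$ and the ordering of its positions by the
    size of their entries;
  \item the partial map from $\F\times P$ onto $\{1,\dots,r\}$ that
    sends $(\psi,p)$ to the position of $\rho_p(x,\psi)$ in $a$, and
    is defined exactly when $(x,\psi)$ is in $G$.
  \end{itemize}
  Each such partial map can be described by arranging $\F\times P$ in
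  a row and marking the ends of $r$ consecutive nonempty blocks. So
  the number of patterns is at most
  \[
    \sum_{r=0}^m r!\cdot m!\binom mr
    =(m!)^2\sum_{r=0}^m\frac1{(m-r)!}\le3(m!)^2 .
  \]
  For each pattern that occurs, choose a pair with that pattern whose
  list is lexicographically least. Let $D$ be the set of chosen pairs,
  and write $[x,a]\in D$ for the one with the same pattern as $(x,a)$.

  \emph{Transitions.} For $d=(x,a)\in D$, define $f_d\colon C\to D$
  and $\zeta(d)\in TD$ by
  \[
    f_d(y)=[y,\,a\cdot R(y)],\qquad\zeta(d)=Tf_d(\xi(x)).
  \]
  Let $G'$ have a vertex $(d,\psi)$ for each $d=(x,a)\in D$ and each
  vertex $(x,\psi)$ of $G$, and an edge
  $(d,\psi)\to(f_d(y),\psi')$ for each edge $(x,\psi)\to(y,\psi')$
  of~$G$. The pattern determines which nodes occur at a state, so the
  targets of these edges are vertices of $G'$, and so is
  $([x_*,a],\chi)$ for any enumeration $a$ of $R(x_*)$. The first two
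  conditions of Definition~\ref{def:witness} carry over from $G$
  because $f_d(x)=d$, and the third by~\eqref{eq:push}. Thus $G'$ is a
  witness on $(D,\zeta)$.

  \emph{Goodness.} Suppose that $G'$ is not good. Then it has a path
  $((x_j,a^j),\psi_j)_{j\ge0}$ on which some odd priority $p$ occurs
  infinitely often and no greater priority occurs. The $j$-th edge
  stems from an edge $(x_j,\psi_j)\to(y_j,\psi_{j+1})$ of $G$. Put
  \[
    b^j=a^j\cdot R(y_j),\qquad
    \alpha_j=\rho_p(x_j,\psi_j),\qquad
    \beta_j=\rho_p(y_j,\psi_{j+1}).
  \]
  Condition (i) of Lemma~\ref{lem:stable} holds because $\rho$ is a
  ranking, and condition (ii) because $(x_{j+1},a^{j+1})=[y_j,b^j]$.
  But $\beta_j<\alpha_j$ for the infinitely many $j$ with
  $\Omega(\psi_j)=p$, contradicting that lemma. \qed
\end{proof}

\noindent This completes the proofs of Theorems~\ref{thm:correct}
and~\ref{thm:main}. With Lemma~\ref{lem:truth} we also obtain the
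bound on model size from~\cite{HS19}, which needs no assumption on
one-step satisfiability.

\begin{corollary}
  Over any monotone predicate liftings, a satisfiable formula of size
  $n$ and alternation depth $k\ge1$ has a model with at most
  $3((n\lceil k/2\rceil)!)^2\le3((nk)!)^2$ states.
\end{corollary}

\section{Conclusion}

We have derived the \ExpTime bound for coalgebraic $\mu$-calculi with
exponential-time one-step satisfiability from a filtration and type
elimination. The coalgebraic structure enters only
through~\eqref{eq:push}, and the combinatorics usually delegated to
determinization is confined to Lemma~\ref{lem:stable}. For the
powerset functor (with atoms as nullary modalities), the argument is
an elementary proof of the exponential model property and of the
\ExpTime upper bound for the ordinary modal $\mu$-calculus. The gain
lies in the proof: our algorithm always generates all types, so the
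on-the-fly procedure of~\cite{HS19,HS24} remains the better basis for
an implementation.

\appendix

\section{Appendix: The Criterion Behind Global Caching}

In~\cite{HS19}, the place of Theorem~\ref{thm:correct} is taken by a
soundness and completeness theorem for a nested fixpoint over a
determinized automaton. Our proof bypasses that theorem. For
comparison, we show that it too follows from
Section~\ref{sec:witness}. As in~\cite{HS19}, we now assume that
$\chi$ is \emph{guarded}: a modal operator lies between each variable
and its binder.

Substituting binders for free variables maps $\F$ onto the
Fischer--Ladner closure $\FL$ of $\chi$. This map respects arguments,
where the argument of a fixpoint is its unfolding, and $\Omega$
factors through it. A \emph{letter} is either a pair $(\psi,b)$, where
$\psi\in\FL$ is a disjunction and $b\in\{0,1\}$ or $\psi$ is a
conjunction or fixpoint and $b=0$, or else a \emph{selection}, that
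is, a set of modal formulas from $\FL$. A \emph{trace} along a word
starts at $\chi$. The letter $(\psi,b)$ moves it from $\psi$ to an
argument (the $b$-th one for a disjunction) and leaves it in place at
other formulas. A selection $s$ moves it from $\hearts\psi\in s$ to
$\psi$ and ends it at formulas outside $s$. A trace is \emph{bad} if
its moves form an infinite path whose greatest recurring priority is
odd.

Let $\mathsf B$ be a deterministic parity automaton with initial node
$v_0$, transition function $\delta$ and priorities
$\beta(v,a)\in\{1,\dots,l\}$ that accepts exactly the words without
bad traces. Each node $v$ has a label $L(v)$, the set of formulas
reached by the traces along any word leading to $v$. Call $v$
\emph{saturated} if $L(v)$ contains only modal formulas and $\top$;
otherwise fix $\psi_v\in L(v)$ of a different form. A set $A$ of
letters is \emph{adequate} for an unsaturated $v$ if it has the form
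$\{(\psi_v,b)\}$. It is adequate for a saturated $v$ if it consists of
selections and there is $z\in TA$ with
$z\in\sem\hearts_A(\{s\in A\mid\hearts\psi\in s\})$ for all
$\hearts\psi\in L(v)$.\footnote{This is the one-step test
  of~\cite{HS19}, read with a separate variable for each modal formula
  as the definition of the one-step problem requires. The distinction
  matters when two modal formulas in $L(v)$ have the same argument.}
With $\eta_i=\mu$ for odd and $\eta_i=\nu$ for even $i$, put
\begin{align*}
  f(X_1,\dots,X_l)&=\{v\mid\exists A\text{ adequate for }v.\
    \forall a\in A.\ \delta(v,a)\in X_{\beta(v,a)}\},\\
  \mathbf E&=\eta_lX_l.\,\dots\,\eta_1X_1.\,f(X_1,\dots,X_l).
\end{align*}

\begin{proposition}
  For guarded $\chi$, we have $v_0\in\mathbf E$ if and only if $\chi$
  is satisfiable.
\end{proposition}

\begin{proof}
  Vertices of equal priority in a good graph can be \emph{merged}
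  (cf.~\cite{EJ91}). In each class, choose a vertex whose rank vector
  is lexicographically least, larger indices being more significant,
  and let the class point to the classes of that vertex's successors.
  The chosen ranks with indices $\ge p$ then do not increase
  lexicographically at priorities below an odd $p$, and decrease at
  $p$. So the result is good. Hence Lemma~\ref{lem:truth} remains true
  if witnesses may contain several copies of a vertex. It also holds
  with $\FL$ in place of $\F$: merge along $\F\to\FL$ in one
  direction, and take preimages in the other.

  A \emph{tableau} is a graph with vertices $w$ labelled by nodes
  $v(w)$ of $\mathsf B$, all reachable from a root labelled $v_0$.
  Each $w$ has one edge to a vertex $wa$ labelled $\delta(v(w),a)$ for
  each $a$ in some set adequate for $v(w)$, and $\mathsf B$ accepts
  all words spelled by infinite paths from the root. The proof of
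  Lemma~\ref{lem:truth} uses only monotonicity and~$(*)$. It thus
  applies to the expression $\mathbf E$, with $f$ as a modality and
  priority $i$ for the binder of $X_i$. Contracting each passage
  through the binders of $X_i,\dots,X_1$ to one edge of priority $i$,
  it states that $v_0\in\mathbf E$ if and only if there is a tableau.

  Let $G$ be a good witness over $\FL$ on $(C,\xi)$ containing
  $(x_0,\chi)$. We build a tableau with root $(x_0,v_0)$ from pairs
  $(x,v)$ such that $G$ contains $\{x\}\times L(v)$. If $v$ is
  unsaturated, take the letter $a=(\psi_v,b)$ that agrees with $G$ at
  $x$, and go to $(x,\delta(v,a))$. If $v$ is saturated, put
  $s_y=\{\hearts\psi\in L(v)\mid(x,\hearts\psi)\to(y,\psi)\}$ for
  $y\in C$. These selections form an adequate set by~\eqref{eq:push}.
  For each of them, choose one $y$ that yields it, and go to
  $(y,\delta(v,s_y))$. The moves of any trace along a path from the
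  root follow a path of $G$, so no such trace is bad.

  Conversely, take a tableau. By guardedness, the unique edges leaving
  unsaturated vertices lead from each $w$ to a first saturated vertex
  $\lceil w\rceil$. Define a coalgebra on the saturated vertices by
  $\xi(w)=T(s\mapsto\lceil ws\rceil)(z)$, with $z$ given by adequacy.
  Consider the pairs $(w,\psi)$ with $\psi\in L(v(w))$ such that $w$
  is saturated or $\psi=\psi_{v(w)}$, and regard $(w,\psi)$ as a copy
  of $(\lceil w\rceil,\psi)$. Connect each such pair to the next such
  pairs reached by traces. By~\eqref{eq:push}, this is a witness with
  copies, and it contains a vertex with formula $\chi$. Each infinite
  path in it consists of the moves of a final segment of a trace along
  a path from the root. So it is good, and $\chi$ is satisfiable. \qed
\end{proof}

\end{document}
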